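# Single-copy estimation of partial-transpose moments: why $\operatorname{Tr}[(\rho^{\mathrm T_A})^3]$ is easier than purity

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-transpose moments are a standard probe of mixed-state entanglement. The second moment is the purity, which costs $\Theta(\sqrt d)$ single-copy measurements in total dimension $d$. Across a balanced cut, the best known protocols use $O(d^{2/3})$ copies for the third moment and $O(d)$ for higher ones. We show that every fixed moment of order $t\ge3$ is polynomially cheaper than the purity. At small constant additive error $\epsilon$, its optimal sample complexity is
$$d^{\frac12-\Theta\left(\frac1{\log(1/\epsilon)}\right)}.$$
The dimension exponent therefore depends on the accuracy, although the target is a fixed polynomial of the state. The upper bound uses only local measurements, and the lower bound allows arbitrary adaptive measurements of each whole copy. In terms of the local dimension, the same law holds for a large class of local-unitary invariants of any number of parties. We also treat unbalanced cuts, and show that the nonadaptive complexity across a balanced cut is $d^{1/2-o(1)}$.

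## 1 Introduction

For a state $\rho$ on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, with $d_A\le d_B$ and $d=d_Ad_B$, write
$$\mu_t(\rho)=\operatorname{Tr}[(\rho^{\mathrm T_A})^t].$$
These moments are used to detect entanglement and to approximate the negativity [GBBB18, EKH+20]. They can be estimated by measuring one copy at a time. We ask how many copies this takes at constant additive error, when each measurement may depend on earlier outcomes.

The moment $\mu_2=\operatorname{Tr}\rho^2$ requires $\Theta(\sqrt d)$ copies [CCHL22, ACQ22]. Zhou, Zeng and Liu estimate $\mu_3$ with $O(d^{2/3})$ copies [ZZL20]. For general $t$, Li et al. obtain $O(d_A^{1+1/t}d_B^{1-1/t})$, which is $O(d)$ across a balanced cut [LCQ+26].

Liu [Liu26] proved that the ordinary moment $\operatorname{Tr}\rho^t$ costs $\Theta(d^{h/(h+1)})$ copies, where $h=\lceil\log_2t\rceil$, and deduced the same dyadic hierarchy for $\mu_t$ when $d_A$ is fixed. That reduction amplifies errors by $(2d_A+1)^t$, so it does not reach balanced cuts. All of these bounds suggest that higher moments are harder than the purity, which leads to our question:

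> *Does the dyadic hierarchy survive partial transposition when both subsystems are large?*

### 1.1 Our results

It does not. Across a balanced cut, the purity is the hardest of all the moments. Below, protocols must succeed with probability at least $2/3$ on every state.

**Theorem 1 (Balanced partial-transpose moments).** For every $t\ge3$ there are $c,C,\epsilon_0>0$ with the following property. For each fixed $0<\epsilon\le\epsilon_0$ and all sufficiently large $D$, the optimal number $N$ of adaptive single-copy measurements for estimating $\mu_t$ on $\mathbb C^D\otimes\mathbb C^D$ to additive error $\epsilon$ satisfies
$$D^{1-C/\log(1/\epsilon)}\le N\le D^{1-c/\log(1/\epsilon)}.$$
The upper bound is attained by a *local* protocol: each party measures only its own system and adapts only to its own outcomes, and the records are combined at the end.

Here $D=\sqrt d$ is the cost of the purity. Every fixed accuracy allows a polynomial saving over it, but no single polynomial saving works at all accuracies. For ordinary moments, in contrast, the exponent is the same at all small constant errors.

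Theorem 1 is a special case of a result on local-unitary invariants. For a state of $m$ parties and $\pi=(\pi_1,\dots,\pi_m)\in S_t^m$, let
$$\mathcal I_\pi(\rho)=\operatorname{Tr}[(\mathsf R_{\pi_1}\otimes\cdots\otimes\mathsf R_{\pi_m})\rho^{\otimes t}],$$
where $\mathsf R_{\pi_j}$ permutes the $t$ copies of party $j$. Call $\pi$ *simple* if $i,\pi_1(i),\dots,\pi_m(i)$ are distinct for every $i$.

The moment $\mu_t$ arises from a $t$-cycle and its inverse, so it is simple exactly when $t\ge3$. Realignment moments of order $4,6,\dots$ [LTD+22] are simple. So are the invariants defining the multi-entropies [GKS22], whose permutations are the coordinate shifts of a discrete torus.

**Theorem 2 (Simple invariants).** For every $m\ge2$ and every simple $\pi$, the conclusions of Theorem 1 hold for $\mathcal I_\pi$ on $(\mathbb C^D)^{\otimes m}$, with constants depending on $\pi$ and error measured in complex modulus.

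The cost is thus sublinear in the dimension of one party, for any fixed number of parties. We also obtain bounds for unequal subsystems and an entanglement test.

**Corollary 3 (Arbitrary cuts).** For fixed $t\ge3$, $h=\lceil\log_2t\rceil$ and small constant $\epsilon$, the sample complexity of $\mu_t$ is
$$O\big(d_A+d_B^{h/(h+1)}\big)\quad\text{and}\quad\Omega\big(d_A^{1-C/\log(1/\epsilon)}+d_B^{h/(h+1)}\big).$$

In particular, it is $\Theta(d_B^{h/(h+1)})$ whenever $d_A\le d_B^{h/(h+1)}$. For $t=3,4$ and $d_A=d^{2/5}$, this is $\Theta(d^{2/5})$.

**Corollary 4 (Entanglement detection).** For each $\gamma>0$ there is $\eta>0$ such that a local protocol with $O(D^{1-\eta})$ copies distinguishes $\rho^{\mathrm T_A}\succeq0$ from $\lambda_{\min}(\rho^{\mathrm T_A})\le-\gamma$ on $\mathbb C^D\otimes\mathbb C^D$.

Finally, the polynomial saving requires adaptivity, already at $t=3$.

**Theorem 5 (Nonadaptive estimation).** For $m\ge2$, simple $\pi$ and fixed $0<\epsilon<12^{-t}/2$, the nonadaptive single-copy complexity of $\mathcal I_\pi$ is $O(D)$ and at least $D^{1-o(1)}$.

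## 2 Overview of techniques

### 2.1 Upper bound: localization and filtered sketches

A simple invariant barely changes when each party is projected onto the eigenvectors of its marginal $\rho_j$ with large eigenvalues. Learning these eigenvectors takes $O(D)$ copies and leaves a problem of constant dimension.

To use fewer copies, we replace the projector by the polynomial $I-(I-\rho_j)^K$, with $K=O(\epsilon^{-2})$. It has no constant term, so it factors as $\rho_j\,g(\rho_j)$. A matrix-valued form of Liu's recursive filtering produces a known matrix $S_j$ that can stand in for $g(\rho_j)$, using $\log_2K$ levels.

We insert $\rho_jS_j$ into each contraction of the classical-shadow estimator. Every inner product of two outcomes becomes a matrix element of $\rho_j$ between known vectors, and many such elements can be measured simultaneously. With $n$ copies, the variance grows by $(D/n)^{O(\log K)}$. This is affordable at $n=D^{1-c/\log K}$.

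### 2.2 Lower bound: moving a single invariant

As in [Liu26], we differentiate the law of the record along a smooth path of Gaussian ensembles. With two parties, the derivative is a sum over tensor networks instead of cycles. The coefficient of each network is the derivative of an invariant of a small hidden system.

The proof has three further ingredients.

1. We construct a path on which only one connected invariant of degree at most $L$ moves, together with its complex conjugate. It moves by $1/\operatorname{poly}(L)$.
2. We stop the Wick expansion as soon as a network has more than $L$ vertices. This gives an exact finite formula, with no series to sum.
3. We prove martingale bounds for general networks. A network with $L$ vertices gains a factor $(n/D)^{\Omega(\log L)}$, while the network of the moving invariant has size $O(n/D)$.

Taking $L$ to be a small power of $1/\epsilon$ matches the upper bound.

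### 2.3 The role of adaptivity

For nonadaptive protocols, the martingale argument may reveal the outcomes in any order. This suppresses every network that is not tree-like. Tree-like networks cannot tell a Bell pair from two maximally mixed qubits, so one fixed pair of ensembles gives the lower bound $D^{1-o(1)}$.

## 3 Related works

Randomized-measurement protocols for partial-transpose moments were introduced in [ZZL20, EKH+20], the latter building on classical shadows [HKP20]. Entanglement criteria based on a few moments are studied in [ME26]. With quantum memory between copies, the sample cost need not depend on the dimension [HWYZ26].

The closest work is [Liu26]. From it we take the doubling of moment orders by filtering, the smooth comparison of Gaussian ensembles, and the random coloring that turns sums over distinct indices into martingales. That analysis concerns products of matrices on a single system.

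Separating the large eigenvalues of a state from the rest is a step in spectrum estimation [PTTW26]. Chebyshev polynomials are used in [YLD25] to match all moments below a given order; we must also match many moments above it. Bounding a graph sum by orienting it from an input to an output is an idea of Mingo and Speicher [MS12].

## 4 Open problems

We have not determined the constant multiplying $1/\log(1/\epsilon)$ in Theorem 1, or whether the nonadaptive complexity is exactly $\Theta(D)$. Our results concern additive error. Relative error matters for highly entangled states, whose moments are small, and it may behave differently. It would also be interesting to classify the invariants that are not simple.

## 5 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm of a matrix or tensor. Asymptotic notation refers to $D\to\infty$ with all other parameters fixed, unless stated otherwise.

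### 5.1 Haar identities and contractions

The covariant POVM on $\mathbb C^r$ is $r\,uu^\dagger du$, where $du$ is Haar measure on unit vectors. By the Haar moment formula [Har13], its outcome on a state $\sigma$ satisfies
$$\mathbb E\,uu^\dagger=\frac{I+\sigma}{r+1},\qquad \mathbb E\,(r\,u^\dagger Qu)^p\le(p+1)!\,(\operatorname{Tr}Q)^p\quad(Q\succeq0,\ p\in\mathbb N).\tag{5.1}$$
A Haar vector is the case $\sigma=I/r$.

Measure each party of one copy covariantly. Independently for each party $j$, with probability $1/2$ keep the outcome $u_j$ and set $\xi_j=2(D+1)/D$. Otherwise replace $u_j$ by a Haar vector and set $\xi_j=-2$. We call the result a *signed snapshot*. By (5.1) and linearity,
$$\mathbb E\bigotimes_j\xi_jD\,u_ju_j^\dagger=\rho,\qquad|\xi_j|\le4.\tag{5.2}$$
Each $u_j$ obeys (5.1) with $\sigma=(\rho_j+I/D)/2$.

By Cauchy–Schwarz, contracting two tensors $X,Y$ along any set of indices gives a tensor of norm at most $\|X\|_2\|Y\|_2$. Hence, if no tensor is contracted with itself,
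$$\|\text{contraction of }X_1,\dots,X_k\|_2\le\prod_i\|X_i\|_2.\tag{5.3}$$

### 5.2 Cited results

Besides Wick's formula and the martingale isometry, we use the following.

- **(F1)** If $0\preceq Z_i\preceq I$ are adapted $r\times r$ matrices with conditional means at most $\mu I$, then $\Pr[\|\sum_{i\le n}Z_i\|\ge\kappa]\le r(en\mu/\kappa)^\kappa$ for $\kappa>n\mu$ [Liu26, §5.3].
- **(F2)** From $O(D/\gamma^2)$ covariant measurements of a $D$-dimensional state, one obtains a Hermitian estimate with operator-norm error at most $\gamma$, with any fixed success probability [GKKT20].
- **(F3)** Let $h=\lceil\log_2t\rceil$. Estimating $\operatorname{Tr}\sigma^t$ in dimension $D$ to small constant error needs $\Omega(D^{h/(h+1)})$ copies. If $d_A$ is fixed, $O(d_B^{h/(h+1)})$ copies suffice for $\mu_t$ at any fixed error and failure probability [Liu26].
- **(F4)** Markov's polynomial inequality: if $\deg f\le L$, then $\max_{[0,1]}|f'|\le2L^2\max_{[0,1]}|f|$.
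- **(F5)** Let $xy$ be an edge of a connected graph with no cut vertex. The vertices can be ordered from $x$ to $y$ so that every other vertex has both an earlier and a later neighbor [LEC67].

### 5.3 Protocols and records

A protocol applies one POVM to each copy, chosen using a random seed and the previous outcomes. It is nonadaptive if the choices depend only on the seed. Its *record* consists of the seed and all outcomes.

For lower bounds, we pad protocols to exactly $n$ measurements. We also refine each POVM into effects $w_yP_y$, where the $P_y$ are rank-one projectors and $\sum_yw_yP_y=I$. Neither step loses information. For continuous POVMs, read sums as integrals.

## 6 Upper bounds

### 6.1 Localization

**Lemma 6.** Let $\pi$ be simple. Let $M=\bigotimes_jM_j$ and $M'=\bigotimes_jM'_j$, where all factors have operator norm at most $\Lambda$. Then, for arbitrary local dimensions,
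$$|\mathcal I_\pi(M\rho)-\mathcal I_\pi(M'\rho)|\le t\Lambda^{mt-1}\sum_j\|\sqrt{\rho_j}(M_j-M_j')\sqrt{\rho_j}\|_2.$$

*Proof.* Purify $\rho$ to $\psi$. Then $\mathcal I_\pi(M\rho)$ is a contraction of $t$ kets $\psi$ and $t$ bras $\bar\psi$. Ket $i$ is joined to bra $i$ through the purifying system, and to bra $\pi_j(i)$ through $M_j$. Simplicity says that no ket and bra are joined twice.

Replace the $mt$ matrices one at a time. In each difference term, merge the two tensors joined through $M_j-M_j'$. By the Schmidt decomposition, the merged tensor has norm $\|\sqrt{\rho_j}(M_j-M_j')\sqrt{\rho_j}\|_2$. By simplicity, it is not contracted with itself. Absorb each remaining matrix into an endpoint and apply (5.3). ∎

*Proof of the upper bounds in Theorem 5 and Corollary 3.* Estimate $\rho_j$ by (F2), and let $\Pi_j$ be the spectral projector of the estimate for eigenvalues above $2\gamma$. Then $\operatorname{rank}\Pi_j\le1/\gamma$. For $Q=I-\Pi_j$ we have $\|Q\rho_jQ\|\le3\gamma$, so
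$$\|\sqrt{\rho_j}Q\sqrt{\rho_j}\|_2=\|Q\rho_jQ\|_2\le\sqrt{3\gamma}.$$
By Lemma 6, projecting any set of parties changes $\mathcal I_\pi$ by at most $mt\sqrt{3\gamma}$. Choose $\gamma$ to make this at most $\epsilon/2$.

For Theorem 5, project all parties. The projected matrix has $O(1)$ entries in a product basis. By (5.1), (5.2) and Hölder's inequality, a signed snapshot estimates each entry without bias and with variance $O(1)$. So $O(1)$ further copies suffice. Every measurement is a product of covariant POVMs, so the protocol is nonadaptive.

For Corollary 3, project only $A$, and let $p=\operatorname{Tr}\Pi_A\rho_A$. When the projection fails, prepare a flag $|\!\perp\perp\rangle$ using one extra level on each side. This channel outputs a state with bounded first dimension, whose $t$th partial-transpose moment is $\mu_t(\Pi_A\rho\Pi_A)+(1-p)^t$. Estimate this moment by (F3), and estimate $p$ by sampling. ∎

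### 6.2 Sketching powers of a marginal

Fix $J\ge1$ and $0<\eta\le1/(2J)$. Put $\delta=D^{-\eta}$ and $n=\lceil\delta D\rceil$. In this subsection, $X\lesssim Y$ means that $X\le Y(\log D)^{O(1)}$ with probability $1-o(1)$, uniformly in the state. By Markov's inequality, such a bound on a conditional mean of $X\ge0$ implies the same bound on $X$.

**Lemma 7.** For $0\le l\le J$ and $0\le k<2^l$, a protocol using $O(n)$ copies of a $D$-dimensional state $\sigma$ outputs $V,W\in\mathbb C^{D\times r}$ such that
$$r\lesssim D\delta^l,\qquad\|V\|^2,\|W\|^2\lesssim\delta^{-l},\qquad\|\sqrt\sigma V\|_2,\|\sqrt\sigma W\|_2\lesssim1,$$
$$\|\sqrt\sigma(VW^\dagger-\sigma^k)\sqrt\sigma\|_2^2\lesssim(D\delta^l)^{-1}.$$

*Proof.* For $k=0$, keep each vector of a Haar-random orthonormal basis $(e_x)$ independently with probability $\delta^l$. Let $V=W$ have the kept vectors as columns, scaled by $\delta^{-l/2}$. Then $\mathbb Er=D\delta^l$, $\|V\|^2\le\delta^{-l}$ and $\mathbb E\|\sqrt\sigma V\|_2^2=1$. The expected squared error is at most $\delta^{-l}\,\mathbb E\sum_x(e_x^\dagger\sigma e_x)^2\le2/(D\delta^l)$.

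For $k\ge1$, write $k=a+b+1$ with $0\le a,b<2^{l-1}$. By induction, obtain pairs $(V_1,W_1)$ and $(V_2,W_2)$ for $a$ and $b$ at level $l-1$. Let $F=[W_1,V_2]$, with $R\lesssim D\delta^{l-1}$ columns. Put $\Sigma=F^\dagger\sigma F$, so that $\operatorname{Tr}\Sigma\lesssim1$. Choose $\lambda=\delta^{1-l}(\log D)^{O(1)}$ such that $\|F\|^2\le\lambda$ with probability $1-o(1)$, and abort otherwise.

Apply the filter $F^\dagger/\sqrt\lambda$ to $n$ fresh copies. Each attempt succeeds with probability $\operatorname{Tr}\Sigma/\lambda$. After a success, measure covariantly to get $u_i\in\mathbb C^R$, and draw a Haar vector $u_i'$. By (5.1),
$$\widehat\Sigma=\frac\lambda n\sum_{\text{successes}}\big[(R+1)u_iu_i^\dagger-R\,u_i'u_i'^\dagger\big]$$
has mean $\Sigma$. Write $\widehat\Sigma=XEX^\dagger$, where the columns of $X$ are the scaled vectors $u_i,u_i'$ and $E$ is a diagonal sign matrix. Output
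$$V=[V_1,0]X,\qquad W=[0,W_2]XE.$$

Condition on the two earlier pairs. The expected number of columns is $2n\operatorname{Tr}\Sigma/\lambda\lesssim D\delta^l$. Also $\mathbb EXX^\dagger\preceq3(\operatorname{Tr}\Sigma)I$, which gives the bounds on $\|\sqrt\sigma V\|_2$ and $\|\sqrt\sigma W\|_2$. Each attempt adds to $XX^\dagger$ a positive matrix of norm at most $3\lambda R/n\lesssim\delta^{-1}$. After rescaling, (F1) with $\kappa=\log D$ gives $\|X\|^2\lesssim\delta^{-1}$. The operator-norm bounds follow.

For the error, let $A=\sqrt\sigma[V_1,0]$ and $B=\sqrt\sigma[0,W_2]$. Independence, Cauchy–Schwarz and (5.1) give
$$\mathbb E\|A(\widehat\Sigma-\Sigma)B^\dagger\|_2^2=O\Big(\frac{\lambda\operatorname{Tr}\Sigma}{n}\|A\|_2^2\|B\|_2^2\Big)\lesssim\frac1{D\delta^l}.$$
Finally,
$$A\Sigma B^\dagger=(\sqrt\sigma V_1W_1^\dagger\sqrt\sigma)(\sqrt\sigma V_2W_2^\dagger\sqrt\sigma).$$
By induction, this is within the required error of $\sigma^{a+1}\sigma^{b+1}=\sigma^{k+1}$. ∎

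### 6.3 The sublinear protocol

**Theorem 8.** Let $\pi$ be simple and $0<\epsilon<1$. Set
$$J=\lceil\log_2(2m^2t^2/\epsilon^2)\rceil,\qquad\eta=\frac1{16mt(J+1)}.$$
A local protocol estimates $\mathcal I_\pi(\rho)$ to error $\epsilon$, with probability $1-o(1)$, from $O(D^{1-\eta})$ copies.

*Proof.* Take $\delta,n$ as in §6.2. Put $K=2^J$, $g(x)=(1-(1-x)^K)/x$ and $\Lambda=\delta^{-J-1}$, so that $\Lambda^{mt}=D^{1/16}$. Each step uses fresh copies.

*Step 1: sketches.* Party $j$ applies Lemma 7 at level $J$ to every monomial of $g$ and takes the corresponding linear combination. With probability $1-o(1)$, this gives a known matrix $S_j$ with
$$\|S_j\|\le\Lambda,\qquad\|\sqrt{\rho_j}(S_j-g(\rho_j))\sqrt{\rho_j}\|_2\le\sqrt{\Lambda/D}.$$
Fix such matrices and let $M=\bigotimes_j\rho_jS_j$. We have
$$\|\rho_j(I-\rho_j)^K\|_2^2\le\max_{x\in[0,1]}x(1-x)^{2K}\le\frac1{2K}.$$
Apply Lemma 6 twice, passing through $\bigotimes_j\rho_jg(\rho_j)$:
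$$|\mathcal I_\pi(M\rho)-\mathcal I_\pi(\rho)|\le mt\Lambda^{mt}D^{-1/2}+\frac{mt}{\sqrt{2K}}\le\frac\epsilon2+o(1).\tag{6.1}$$

*Step 2: snapshots.* Take signed snapshots of $N_0=\lceil D^{1/4}\rceil$ groups of $t$ copies. Denote them by $(u_{sij},\xi_{sij})$, for group $s$, copy $i$ and party $j$. By (5.2),
$$\mathbb E\prod_{i,j}\xi_{sij}z_{sij}=\mathcal I_\pi(M\rho),\qquad z_{sij}=D\,u_{s,\pi_j(i),j}^\dagger\,\rho_jS_j\,u_{sij}.\tag{6.2}$$
For fixed $i,j$, the Gram matrix of $(u_{sij})_s$ has expected squared Hilbert–Schmidt distance at most $2N_0^2/D=o(1)$ from $I$. So, with probability $1-o(1)$,
$$\sum_su_{sij}u_{sij}^\dagger\preceq2I\quad\text{for all }i,j.\tag{6.3}$$

*Step 3: matrix elements.* Fix $i,j$, and put $a_s=u_{s,\pi_j(i),j}$ and $b_s=S_ju_{sij}/\Lambda$. Party $j$ knows these vectors. Under (6.3), the effects
$$E_{s\zeta}=\tfrac1{16}(a_s+\zeta b_s)(a_s+\zeta b_s)^\dagger,\qquad s\le N_0,\ \zeta^4=1,$$
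sum to at most $I$. Party $j$ completes them to a POVM and applies it to a Poisson number of copies with mean $n$. The counts $C_{s\zeta}$ are then independent Poisson variables with means $n\operatorname{Tr}\rho_jE_{s\zeta}$. Set
$$\widehat z_{sij}=\frac{4D\Lambda}n\sum_\zeta\bar\zeta\,C_{s\zeta},\qquad y_{sij}=D(a_s^\dagger\rho_ja_s+b_s^\dagger\rho_jb_s).$$
Given the snapshots, $\widehat z_{sij}$ has mean $z_{sij}$ and variance $4D\Lambda^2y_{sij}/n$. Since $|z_{sij}|\le\Lambda y_{sij}/2$, its conditional second moment is at most $4\Lambda^2\delta^{-1}(y_{sij}+y_{sij}^2)$.

*The estimate.* Output the average over $s$ of $Z_s=\prod_{i,j}\xi_{sij}\widehat z_{sij}$. For the analysis, define the independent Poisson counts even when (6.3) fails. The actual protocol aborts in that case, or if a Poisson sample size exceeds $2n$. The two experiments differ with probability $o(1)$.

In the idealized experiment the $Z_s$ are independent, with mean $\mathcal I_\pi(M\rho)$ by (6.2). Every fixed moment of $y_{sij}$ is bounded, by (5.1). Hölder's inequality therefore gives
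$$\mathbb E|Z_s|^2=O\big((\Lambda^2/\delta)^{mt}\big)=O(D^{3/16})=o(N_0).$$
Chebyshev's inequality and (6.1) complete the proof. ∎

This proves the upper bounds in Theorems 1 and 2.

*Proof of Corollary 4.* The eigenvalues $x_i$ of $\rho^{\mathrm T_A}$ satisfy $\sum_ix_i^2\le1$. The sum $\sum_ix_i^3(1-x_i)^{2k}$ is a linear combination of $\mu_3,\dots,\mu_{2k+3}$. It is nonnegative in the first case, and at most $1-\gamma^3(1+\gamma)^{2k}$ in the second. Choose $k$ so that the latter is at most $-1$, and apply Theorem 8 to each moment. ∎

## 7 Lower bounds

Putting parties $3,\dots,m$ in fixed pure states reduces $\mathcal I_\pi$ to $\mathcal I_{(\pi_1,\pi_2)}$. We therefore assume $m=2$. Throughout this section, fix an integer $q\ge6$ and set
$$L=10^q,\qquad n=\lceil D^{1-5/q}\rceil,\qquad\delta=n/D.$$

### 7.1 Networks and hard ensembles

**Networks.** A *network* $U$ has finitely many vertices, each owning an $A$-slot, a $B$-slot, or both. The slots of each party are partitioned into directed cycles and directed paths, called *strands*.

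Place on each vertex an operator with one tensor factor per slot. Contract the ket leg of each slot with the bra leg of its successor. The result $N_U$ has one open ket leg and one open bra leg for each path. *Deleting* a vertex cuts its strands. *Bypassing* it removes its slots and rejoins the strands. A *diagram* is a network without paths. Thus $\mathcal I_\pi$ is the value of a diagram in which every vertex has two slots.

The *strand graph* is the multigraph whose nodes are the strands and whose edges are the two-slot vertices. A network is connected when its strand graph is. A *block* of a diagram is a nonempty set of these edges forming a connected bridgeless subgraph. It is *exposed* if the strands it meets contain, in total, at most one slot belonging to a vertex outside it.

Every connected component of the diagram of a simple $\pi$ has an exposed block. Indeed, its strand graph has minimum degree at least two. Remove all bridges, and take a remaining component that was incident to at most one bridge. This component contains an edge, and its edges form an exposed block.

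**Ensembles.** A *core* is a triple $\Omega=(\alpha,\beta,\omega)$, with $\alpha,\beta\succ0$ on $\mathbb C^r$ and $\omega\succeq0$ on $\mathbb C^r\otimes\mathbb C^r$. It does not depend on $D$. For a diagram $\Gamma$, define $N_\Gamma(\Omega)$ by placing $\omega$ on the two-slot vertices and $\alpha$ or $\beta$ on the others, according to their party. This value is homogeneous of degree $|\Gamma|$, the number of vertices. If $\Gamma$ is connected, it is additive under direct sums of cores.

For $D\times r$ matrices $G_A,G_B$, define
$$\tilde\rho=I+G_A\alpha G_A^\dagger\otimes I+I\otimes G_B\beta G_B^\dagger+(G_A\otimes G_B)\,\omega\,(G_A\otimes G_B)^\dagger,\tag{7.1}$$
$$\tau=\operatorname{Tr}\tilde\rho/D^2\ge1,\qquad\rho=\tilde\rho/(D^2\tau).$$
Let $\mathbb E_G$ denote expectation over independent standard complex Gaussian entries. The ensemble of $\Omega$ draws $(G_A,G_B)$ with density $\tau^n/Z$ relative to this law, where $Z=\mathbb E_G\tau^n\ge1$.

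We use smooth paths of cores $\Omega_\theta$, $0\le\theta\le1$. We write $\mathbb E_\theta$ for expectation over the ensemble and the record.

**Lemma 9 (Concentration).** Uniformly in $\theta$, we have $\mathbb E_\theta(\|G_A\|_2^2+\|G_B\|_2^2)=O(D)$. Moreover,
$$\mathcal I_\pi(\rho)\to\mathcal I_\pi(\omega)/\bar\tau^{\,t}\quad\text{in probability},\qquad\bar\tau=1+\operatorname{Tr}\alpha+\operatorname{Tr}\beta+\operatorname{Tr}\omega.$$

*Proof.* Fix $\zeta>0$. Let $\mathcal B$ be the event that $G_A^\dagger G_A/D$ or $G_B^\dagger G_B/D$ is more than $\zeta$ from $I_r$. Its Gaussian probability is $e^{-\Omega(D)}$.

We have $\tau=O\big((1+\|G_A\|_2^2/D)(1+\|G_B\|_2^2/D)\big)$ and $\mathbb E_G\|G_A\|_2^{2p}\le(rD+p)^p$. Hence $\mathbb E_G\tau^{4n}=e^{O(n)}$. Since $n=o(D)$, Hölder's inequality gives
$$\mathbb E_\theta\big[(1+\|G_A\|_2^2+\|G_B\|_2^2)\mathbf 1_{\mathcal B}\big]=e^{-\Omega(D)}.$$
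This proves the first claim.

Outside $\mathcal B$, the first three terms of $\tilde\rho/D^2$ have Hilbert–Schmidt norm $O(D^{-1/2})$, and the last has norm $O(1)$. Since $\pi_1,\pi_2$ have no fixed points, (5.3) shows that the first three affect $\mathcal I_\pi$ by $o(1)$. The last gives $\mathcal I_\pi\big(D^{-2}(G_A^\dagger G_A\otimes G_B^\dagger G_B)\omega\big)$, and $\tau=\bar\tau+O(\zeta)$. Let $\zeta\to0$. ∎

### 7.2 A path that moves one diagram

**Lemma 10 (Moving one power sum).** Let $1\le s\le L$ and $\gamma_0=\frac12(2L^2)^{-s}$. There are smooth functions $x_1,\dots,x_L:[-\gamma_0,\gamma_0]\to(0,1)$ such that
$$\sum_jx_j(\gamma)^\ell=\sum_jx_j(0)^\ell+s\gamma\,\mathbf 1\{\ell=s\}\qquad(1\le\ell\le L).$$

*Proof.* Let $Q(x)=T_L(2x-1)$, where $T_L$ is the Chebyshev polynomial. Define $(\mathsf Sf)(x)=(f(x)-f(0))/x$. By (F4), $\mathsf S$ has norm at most $2L^2$ on polynomials of degree at most $L$, in the supremum norm on $[0,1]$.

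Therefore $Q_\gamma=e^{-\gamma\mathsf S^s}Q$ is within $e^{1/2}-1<1$ of $Q$. Since $Q$ alternates between $\pm1$ at $L+1$ points, $Q_\gamma$ has $L$ simple roots $x_j(\gamma)\in(0,1)$. They depend smoothly on $\gamma$.

The polynomial $Q_\gamma$ is the polynomial part of the Laurent series $e^{-\gamma x^{-s}}Q(x)$. So, as $x\to\infty$,
$$\log\frac{Q_\gamma(x)}{Q(x)}=-\gamma x^{-s}+O(x^{-L-1}).$$
The coefficient of $x^{-\ell}$ on the left is $-\frac1\ell\sum_j(x_j(\gamma)^\ell-x_j(0)^\ell)$. Compare coefficients. ∎

Fix a connected component $\Gamma_0$ of the diagram of $\pi$. It has $s$ vertices, with $3\le s\le t$. Write $\bar\Gamma$ for a diagram $\Gamma$ with all strands reversed.

**Lemma 11 (Moving one diagram).** There is $c_\pi>0$ such that, for all sufficiently large $L$, a smooth path of cores has the following properties.

1. $N_\Gamma(\Omega_\theta)$ is constant for every connected diagram $\Gamma$ with $|\Gamma|\le L$ that is not isomorphic to $\Gamma_0$ or $\bar\Gamma_0$.
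2. The limits in Lemma 9 at $\theta=0$ and $\theta=1$ have real parts differing by at least $c_\pi L^{-3t}$.

*Proof.* Let $\sigma_1,\sigma_2\in S_s$ describe $\Gamma_0$. On $(\mathbb C^s\otimes\mathbb C^s)^{\otimes s}$, set
$$E=\bigotimes_{i=1}^s|i,i\rangle\langle\sigma_1^{-1}(i),\sigma_2^{-1}(i)|.$$
Then $\operatorname{Tr}[(\mathsf R_{\sigma'_1}\otimes\mathsf R_{\sigma'_2})E]$ is one if $(\sigma_1',\sigma_2')=(\sigma_1,\sigma_2)$, and zero otherwise. Let $X$ be the average of $E+E^\dagger$ over all reorderings of the $s$ copies. The same trace against $X$ is positive for diagrams isomorphic to $\Gamma_0$ or $\bar\Gamma_0$, and zero otherwise.

As $\omega\succeq0$ varies, the vectors $(1,\omega,\dots,\omega^{\otimes s})$ span the direct sum of the symmetric powers, up to order $s$, of the real space of Hermitian matrices. This holds because a polynomial vanishing on an open set is zero. So there are finitely many $\omega_b\succeq0$ and $c_b\in[-1,1]$, depending only on $\Gamma_0$, such that $\sum_bc_b\omega_b^{\otimes k}$ vanishes for $0\le k<s$ and is a positive multiple of $X$ for $k=s$.

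If $\Gamma$ has $k$ two-slot vertices, then $N_\Gamma(I,I,\omega)$ is linear in $\omega^{\otimes k}$. Hence, among all diagrams with $s$ vertices, $\sum_bc_bN_\Gamma(I,I,\omega_b)$ is positive for $\Gamma_0$ and $\bar\Gamma_0$ and zero for the rest. Define
$$\Omega_\theta=(1,1,1)\oplus\bigoplus_b\bigoplus_{j=1}^L\frac{x_j(c_b\gamma_0\theta)}L\,(I_s,I_s,\omega_b).$$
For connected $\Gamma$ with $|\Gamma|\le L$, additivity and Lemma 10 give
$$\partial_\theta N_\Gamma(\Omega_\theta)=\mathbf 1\{|\Gamma|=s\}\,\frac{s\gamma_0}{L^s}\sum_bc_bN_\Gamma(I,I,\omega_b).$$
This proves property 1. It also shows that the derivative for $\Gamma_0$ or $\bar\Gamma_0$ is a positive constant times $L^{-3s}$.

The number $\bar\tau$ is constant in $\theta$ and bounded independently of $L$. The invariant $\mathcal I_\pi(\omega_\theta)$ is the product of the values of its connected components. Each value is $1+O(1/L)$ as $L\to\infty$, because of the summand $(1,1,1)$. The product rule now gives property 2. ∎

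### 7.3 Network martingales

Call a vertex operator *tame* if it is positive semidefinite and its marginal on every nonempty set of its slots is at most $I$.

**Lemma 12 (Tame networks).** Let $U$ be connected, with tame operators. For every division of its open legs into two nonempty sets, $N_U$ has operator norm at most one as a map from one set to the other. If $U$ has at most one path, then $\|N_U\|_2\le D$.

*Proof.* Factor each vertex operator as $VV^\dagger$. This splits the vertex into a ket half and a bra half, joined by an auxiliary edge. In any nontrivial division of the legs of a half, one side consists only of slot legs. The squared norm of the resulting map is the norm of a marginal, so it is at most one.

Form a graph on the halves. Attach the two sets of open legs to new nodes $x$ and $y$, and add the edge $xy$. We claim that this graph has no cut vertex.

Removing $x$ or $y$ leaves it connected, since $U$ is connected. For the other nodes, consider the directed graph on the vertices of $U$ and one merged node $\{x,y\}$, with edges directed from ket legs to bra legs. It is connected, and every in-degree equals the corresponding out-degree, so it is strongly connected. A shortest directed path to a vertex $a$ uses no ket leg of $a$. So after the ket half of $a$ is removed, everything remains connected to its bra half. The other case is symmetric, which proves the claim.

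Order the nodes by (F5). Then $N_U$ is a composition of maps, each sending the earlier edges of one half to its later edges. Each has norm at most one, proving the first statement.

With one path, it follows that $\|N_U\|_2\le\sqrt D$. With none, cut one contraction and take the trace of the resulting matrix. ∎

**Lemma 13 (One random vertex).** Let $U$ be connected, let $a\in U$ have $m_a$ slots, and let $U'$ be a component of $U-a$. Suppose that $k\ge1$ ket legs of $a$, or $k\ge1$ bra legs, are attached to $U'$. Fix arbitrary operators on $U'$ and tame operators on the other components. Place on $a$ a random $Y\succeq0$ with $\operatorname{Tr}Y\le1$ and $\mathbb EY\preceq I/D^{m_a}$. Then
$$\mathbb E\|N_U\|_2^2\le D^{-k}\|N_{U'}\|_2^2.$$

*Proof.* By symmetry, consider ket legs. First let $Y=vv^\dagger$ with $\|v\|=1$. Contracting $N_{U'}$ with $v$ gives squared norm $v^\dagger(Q\otimes I)v$, where $Q\succeq0$ acts on $k$ slots and $\operatorname{Tr}Q=\|N_{U'}\|_2^2$.

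Next contract the other components adjacent to $v$, then $v^\dagger$, and then the remaining components. Each component has open legs of both kinds, and it is attached through a nonempty set of legs of one kind. By Lemma 12, it cannot increase the norm. By (5.3), neither can $v^\dagger$.

For general $Y$, spectral decomposition and convexity now give $\|N_U\|_2^2\le\operatorname{Tr}[(Q\otimes I)Y]$. Take expectations. ∎

**Proposition 14 (Network sums).** Let $U$ be a fixed connected network with at most one path. For each vertex $a$, let $Y_{a,1},\dots,Y_{a,n}$ be positive semidefinite operators of trace at most one, adapted to a common filtration. Suppose that
$$\mathbb E[Y_{a,i}\mid\mathcal F_{i-1}]=\bar Y_a:=c_aI/D^{m_a},$$
with deterministic $c_a\in[0,1]$. Let $\mathcal S_U$ be the sum of $N_U((Y_{a,i_a})_a)$ over all choices of distinct indices $i_a\le n$.

- **(a)** If $|U|\ge L$, then $\mathbb E\|\mathcal S_U\|_2=O(D\delta^{q/2})=O(D^{-3/2})$.
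- **(b)** If $U$ is a diagram with an exposed block, then $\mathbb E|\mathcal S_U|=O(\delta)$.
- **(c)** If the tuples $(Y_{a,i})_a$ are independent across $i$, the bound in (b) holds for every diagram with a block.

The constants depend only on $U$ and $q$.

*Proof.* Color each index $i$ independently with a uniformly random vertex of $U$. Let $B_a$ be the sum of $Y_{a,i}$ over the indices of color $a$. Then
$$\mathcal S_U=|U|^{|U|}\,\mathbb E_{\rm colors}N_U(B).$$
It suffices to bound $N_U(B)$ for a fixed coloring. Let $M_{a,i}$ be the sum of $Y_{a,i'}-\bar Y_a$ over indices $i'\le i$ of color $a$.

*Step 1: tameness.* Apply (F1) to each marginal of each $B_a$. Except with probability $3|U|D^2(e\delta/\kappa)^\kappa$, every $B_a/\kappa$ is tame, and so is every partial sum divided by $\kappa$. Each $M_{a,i}$ is then $\kappa$ times a difference of tame operators. By multilinearity, Lemmas 12 and 13 apply to these operators with a constant loss.

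By spectral decomposition and (5.3), all network values below are bounded by a fixed power of $D$. For a large enough constant $\kappa$, failure of tameness therefore contributes less than any prescribed inverse power of $D$. We omit these contributions. At time $i$ we use only tameness up to time $i-1$, which is determined by the past.

*Step 2: centered networks.* For a connected network $U'$ on a subset of the vertices, let
$$v(U')=\max_{i\le n}\mathbb E\|N_{U'}(M_{\cdot,i})\|_2^2.$$
Only one vertex operator changes at each time, so $N_{U'}(M_{\cdot,i})$ is a martingale. For a single vertex, $v(U')\le n$.

Otherwise, choose for each $a\in U'$ a component $U_a$ of $U'-a$, attached by $k_a\ge1$ legs of one kind. Centering an increment cannot increase its conditional second moment. The martingale isometry and Lemma 13 give
$$v(U')=O\Big(n\max_aD^{-k_a}v(U_a)\Big).\tag{7.2}$$
In particular, $v(U')=O(n)$ always. Deleting a vertex leaves at most four components. Choosing the largest and inducting on $p$ gives
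$$v(U')=O(n\delta^p)\quad\text{whenever }|U'|\ge5^p.\tag{7.3}$$

*Step 3: centered diagrams with a block.* Let $U_0$ be an exposed block. It remains connected when all other vertices are deleted, because removing one slot from a cycle leaves a path. We claim that, for each $b\in U_0$, both ket legs or both bra legs of $b$ attach to a single component of $U_0-b$.

Let $C,C'$ be the strands through $b$, named so that $C'$ has no slot outside $U_0$. Then $C'-b$ is a path containing both neighbors of $b$ on $C'$. Since $b$ is not a bridge, there is a simple path from $C'$ to $C$ in the strand graph using edges of $U_0-b$. Each intermediate strand has lost at most one slot and is still connected. So $C'-b$ is connected in $U_0-b$ to some vertex $b'\ne b$ on $C$. One of the two arcs of $C$ from $b'$ to $b$ avoids the possible outside slot. That arc reaches the successor or the predecessor of $b$, which proves the claim.

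Now induct over connected subnetworks $U'\supseteq U_0$, using (7.2). For $a\notin U_0$, choose the component containing $U_0$. For $a\in U_0$, the claim gives $k_a=2$ and a contribution $O(nD^{-2}\cdot n)$. We conclude that
$$v(U')=O(\delta^2).\tag{7.4}$$

In the independent case, let $b$ belong to any block of a connected diagram $U'$. Reveal the indices of color $b$ last. All earlier increments vanish, so only $a=b$ appears in (7.2). The network $U'-b$ is connected and $k_b=2$, so (7.4) holds again.

*Step 4: restoring the means.* Write $B_a=M_{a,n}+n_a\bar Y_a$, with $n_a\le n$, and expand $N_U(B)$. Consider a term in which $k$ vertices carry their mean, $k_2$ of them having two slots. It is a scalar of size at most $\delta^kD^{-k_2}$ times the centered network obtained by bypassing those vertices.

Bypassing removes $k_2$ edges from the strand graph. So there are at most $k_2+1$ components, counting empty strands. Each has norm $O(D)$, by Lemma 12 or directly for an empty strand.

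For (a), a term with $k\ge q$ is $O(D\delta^q)$. If $k<q$, some component has at least $(10^q-q)/q\ge5^q$ vertices. Apply (7.3) to it and bound the others by $O(D)$. The term then has expected norm $O(\sqrt{n\delta^q})$.

For (b) and (c), suppose first that there are at most $k_2$ components. Then $k\ge1$ and the term is $O(\delta^k)$. Otherwise every removed edge was a bridge. The block then survives within one component, and it stays exposed if it was exposed. By (7.4), that component has expected modulus $O(\delta)$. The other components contribute $O(D^{k_2})$, which the scalar cancels. ∎

### 7.4 Expanding and bounding the probability derivative

Let $P_\theta$ be the law of the record when one state is drawn from the ensemble of $\Omega_\theta$ and $n$ copies of it are measured.

**Proposition 15 (Indistinguishability).** Suppose that every connected diagram $\Gamma$ with $|\Gamma|\le L$ and nonconstant $N_\Gamma(\Omega_\theta)$ has an exposed block. Then, uniformly over adaptive protocols,
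$$\operatorname{TV}(P_0,P_1)=O(\delta+D^{-1/2}).$$
For nonadaptive protocols, it suffices that each such diagram has a block.

*Proof.* Let $\nu$ be the law of the record on the maximally mixed state. For a record with projectors $P_i$, put
$$f_i=\operatorname{Tr}(P_i\tilde\rho)\ge1,\qquad F_\theta=\mathbb E_G\prod_if_i.$$
The joint density of the Gaussian matrices and the record is $\prod_if_i/Z$. So $P_\theta$ has density $F_\theta/Z$ relative to $\nu$, and $Z=\int F_\theta\,d\nu$. The quotient rule gives
$$\operatorname{TV}(P_0,P_1)\le\sup_\theta\frac1Z\int|\partial_\theta F_\theta|\,d\nu.\tag{7.5}$$
For any function $\Psi$ of the matrices and the record,
$$\frac1Z\int\Big|\mathbb E_G\Big[\Psi\prod_if_i\Big]\Big|\,d\nu\le\mathbb E_\theta|\Psi|.\tag{7.6}$$
Given the matrices, the seed and the past, outcome $y$ has probability $w_yf_y/(D^2\tau)$. Hence
$$\mathbb E_\theta[P_i/f_i\mid G_A,G_B,\text{seed},\text{past}]=I/(D^2\tau).\tag{7.7}$$

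*The stopped expansion.* Fix the record. In $\partial_\theta F_\theta$, one factor $f_i$ is differentiated; call its index the root. Expand every factor into the four terms of (7.1) and apply Wick's formula. Each nonconstant term is a vertex with an $A$-slot, a $B$-slot, or both. A Wick pairing assigns a successor to every slot.

Reveal these choices as follows. Initially only the root is discovered. Take the first unexplored slot, ordering vertices by time of discovery and putting $A$ before $B$. Follow its successors until the cycle closes, discovering any new vertices on the way, and repeat. Stop when no discovered vertex has an unexplored slot, or immediately upon discovering vertex number $L+1$.

This rule never looks at the indices of the vertices. It therefore produces finitely many patterns, each summed over all assignments of distinct indices. For a given pattern and assignment, apply Wick's formula in reverse to the unrevealed choices. Their sum is the Gaussian expectation of the still unpaired factors of the discovered vertices, times $\prod f_i$ over the undiscovered indices. Divide the operator at each discovered vertex by its $f_i$. Each pattern then has the form in (7.6).

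*Completed patterns.* Here the discovered vertices form a connected diagram $\Gamma$ with $|\Gamma|\le L$. The pairings contract the projectors along $\Gamma$ and the core operators along $\bar\Gamma$. Summing over the position of the root differentiates the core contraction. Thus each isomorphism class contributes
$$\Psi=\frac{\partial_\theta N_{\bar\Gamma}(\Omega_\theta)}{|\operatorname{Aut}\Gamma|}\,\mathcal S_\Gamma,$$
where the vertices carry $P_i/f_i$ or its one-party marginals.

Conditional on the matrices and the seed, these operators satisfy the hypotheses of Proposition 14, by (7.7). For a nonadaptive protocol they are also independent across $i$. Reversal preserves blocks and exposed blocks. So either the coefficient vanishes, or $\mathbb E_\theta|\Psi|=O(\delta)$.

*Interrupted patterns.* Here the explored slots form a connected network $U$ with $L+1$ vertices and one path. Expand in the core indices. The contribution is a bounded linear combination of terms
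$$\Psi=g^\dagger\mathcal S_Ug',$$
where $g,g'$ are columns of the Gaussian matrices, placed at the two ends of the path.

The only new vertex operators arise from unexplored slots. An unexplored $B$-slot gives $(I\otimes z^\dagger)P_i(I\otimes z')/f_i$, where $z,z'$ are columns of $G_B$. By polarization, we may assume $z=z'=G_Bw$ with $\|w\|\le2$. The operator is then positive semidefinite. Its trace is at most $4\|\beta^{-1}\|$, because $\tilde\rho\succeq I\otimes G_B\beta G_B^\dagger$. By (7.7), its conditional mean is $\|z\|^2I/(D^2\tau)$. Unexplored $A$-slots are treated in the same way.

After a constant rescaling, Proposition 14(a) applies conditionally on the matrices and the seed. With Lemma 9, it gives
$$\mathbb E_\theta|\Psi|\le O(D^{-3/2})\,\mathbb E_\theta\|g\|\|g'\|=O(D^{-1/2}).$$
All constants are uniform on the compact path. Sum over the patterns and use (7.5) and (7.6). ∎

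*Proof of the lower bounds in Theorems 1 and 2.* Let $q$ be the largest integer with $c_\pi10^{-3tq}>2\epsilon$. For small $\epsilon$, it is large enough for Lemma 11, and $q=\Theta(\log(1/\epsilon))$.

On the path of Lemma 11, the only moving connected diagrams with at most $L$ vertices are $\Gamma_0$ and $\bar\Gamma_0$. Both have exposed blocks. So Proposition 15 gives $\operatorname{TV}(P_0,P_1)=o(1)$.

By Lemmas 9 and 11, $\operatorname{Re}\mathcal I_\pi(\rho)$ concentrates, under the two endpoint ensembles, at values more than $2\epsilon$ apart. Thresholding an $\epsilon$-accurate estimate would identify the endpoint with probability $2/3-o(1)$. That would force $\operatorname{TV}(P_0,P_1)\ge1/3-o(1)$. Hence more than $D^{1-5/q}$ copies are necessary for all large $D$. ∎

*Proof of the lower bound in Corollary 3.* Restrict $B$ to a subspace of dimension $d_A$ and apply Theorem 1. Separately, take $\rho=|0\rangle\langle0|\otimes\sigma$, for which $\mu_t(\rho)=\operatorname{Tr}\sigma^t$, and apply (F3). ∎

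### 7.5 The lower bound for nonadaptive protocols

*Proof of the lower bound in Theorem 5.* Let $\Phi$ be a two-qubit Bell state, and take
$$\alpha=\beta=I_2,\qquad\omega_\theta=(1-\theta)I_4/4+\theta\Phi.$$
Both marginals of $\omega_\theta$ equal $I/2$.

If a connected diagram has no block, its strand graph is a tree. A leaf strand contains one two-slot vertex, and its other vertices carry identities. Contracting this strand replaces $\omega_\theta$ by $I/2$ and leaves a smaller tree. By induction, the value of the diagram does not depend on $\theta$. So, for every $q\ge6$, Proposition 15 gives $\operatorname{TV}(P_0,P_1)=o(1)$ for nonadaptive protocols with $\lceil D^{1-5/q}\rceil$ copies.

Let $\operatorname{cyc}$ count the cycles of a permutation. Since $\pi_1$ and $\pi_2$ have no fixed points,
$$\mathcal I_\pi(\Phi)=2^{\operatorname{cyc}(\pi_1\pi_2^{-1})-t}\ge2^{1-t},\qquad\mathcal I_\pi(I_4/4)=2^{\operatorname{cyc}(\pi_1)+\operatorname{cyc}(\pi_2)-2t}\le2^{-t}.$$
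Here $\bar\tau=6$, so the limits in Lemma 9 differ by at least $12^{-t}>2\epsilon$. The thresholding argument of §7.4 applies. Since $q$ is arbitrary, $D^{1-o(1)}$ copies are necessary. ∎
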